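# A Faster Full-Step Infeasible Interior-Point Algorithm for Sparse Semi-Definite Optimization

Claude

*Autonomous unpublished manuscript*

*We study semi-definite problems with $m$ linearly independent constraint matrices of order $n$ and $z$ nonzero constraint entries. We assume a known bound on some optimal pair with zero duality gap. We give an infeasible interior-point algorithm that takes full steps in an approximate Nesterov-Todd scaling. It needs $O(\sqrt n)$ steps per digit of accuracy, where Kheirfam's algorithm needs $O(n)$. The main result bounds its total work. In exact real arithmetic, a randomized implementation uses $n\max\{m,n\}^{\omega-1/2}+n^{1/2}m^{1/4}z$ operations per digit, up to $n^{o(1)}$ and logarithmic factors. Here $\omega\ge 9/4$ is a matrix multiplication exponent that also satisfies a condition on rectangular products. With the 2026 value $\omega=9/4$, and for $m=n$ and $z=n^2$, this is $n^{2.75}$. The best earlier bound known to us is about $n^{2.898}$. No speed-up is claimed for dense data.*

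**Keywords:** *Semi-definite optimization, Infeasible interior-point algorithm, Nesterov-Todd scaling, Sparse data, Randomized preconditioning.*

## 1. Introduction

Throughout, $S^n$ is the space of real symmetric matrices of order $n$, and $A\bullet B=\mathrm{Tr}(A^TB)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $s_i(R)$ is the $i$th largest singular value of $R$. We write $E$ for the identity matrix of order $n$ and $I$ for any other identity.

The primal and dual problems of semi-definite optimization (SDO) are

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\tag{P}$$

$$\max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\},\tag{D}$$

where $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*y=\sum_iy_iA_i$. The matrices $A_i\in S^n$ are linearly independent, so $m\le n^2$. They are given by their nonzero entries, of which there are $z$ in total. We put $N=\max\{m,n\}$.

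We assume that there is an optimal solution $(X^*,y^*,S^*)$, and that a number $\xi>0$ is known, such that

$$X^*\bullet S^*=0,\qquad \mathrm{Tr}(X^*+S^*)\le n\xi.\tag{1}$$

The infeasible interior-point methods (IIPMs) considered here start from $(\xi E,0,\xi E)$. The initial residuals are $r_p^0=b-\xi\mathcal AE$ and $r_d^0=C-\xi E$. An *$\varepsilon$-solution* is a triple with $X,S\succ0$ for which $X\bullet S$, $\|b-\mathcal AX\|$ and $\|C-\mathcal A^*y-S\|_F$ are all at most $\varepsilon$. Let $\Theta=\max\{n\xi^2,\|r_p^0\|,\|r_d^0\|_F\}$ and $\|\mathcal A\|_F^2=\sum_i\|A_i\|_F^2$. For $0<\varepsilon\le\Theta$, define

$$L=\log\frac\Theta\varepsilon,\qquad \hat L=\log\Big(3+\frac{\Theta+\xi\|\mathcal A\|_F}{\varepsilon}+\frac{\|C\|_F}{\xi}\Big).$$

Full-step IIPMs originate with Roos [18], and Mansouri and Roos [14] carried them over to SDO. Kheirfam [10] combined the Nesterov-Todd (NT) scaling [15] with the kernel function $\frac12(t-1)^2$. He proved that $\frac{160}{3}nL$ full steps suffice when $X^*\bullet S^*=0$ and $X^*+S^*\preceq\xi E$. Gu and Roos [4] refuted a conjecture that would have allowed a fixed update of order $1/\sqrt n$ in Roos's method.

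A count of $O(\sqrt n)$ iterations per digit from an infeasible start is known for methods with an artificial variable [9, 16]. A recent barrier gives about $\sqrt m$ iterations under regularity assumptions [20]. To go beyond these results we bound the total work as well as the number of iterations.

The expensive part of an iteration is a linear system with the matrix

$$M(G)=\big((G^TA_iG)\bullet(G^TA_jG)\big)_{i,j=1}^m,$$

where $GG^T$ is the scaling matrix. Scaling destroys sparsity, so $M(G)$ is costly to form even for sparse data. Jiang et al. [8] and Huang et al. [7] lowered the cost by low-rank updates.

The best bounds known to us for $m\ge\sqrt n$ are those of Song and Zhang [21]. For $m\le n$ with $m$ of order $n$, and apart from small factors, they need $n^{13/4}$ operations for dense data. For sparse data they need

$$\min\big\{n^{151/52}+n^{87/52}z^{8/13}+n^{21/26}z,\ \ n^{313/108}+n^{97/108}z\big\}.\tag{2}$$

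Their strict feasibility and boundedness assumptions imply (1) with an explicit $\xi$. They allow dependent constraints and return an exactly feasible dual point, whereas we keep the setting of [10].

We use the cost model of [21]. Real arithmetic operations, comparisons, square roots and Gaussian samples have unit cost. Uniform samples can be obtained from Gaussian ones.

Call $\omega\in[9/4,5/2]$ *admissible* if bilinear algorithms multiply

- two $k\times k$ matrices in $k^{\omega+o(1)}$ operations, and
- a $k\times k$ matrix by a $k\times\lceil k^{5-2\omega}\rceil$ matrix in $k^{2+o(1)}$ operations.

The value $2.372$ is admissible by [23]. The value $9/4$ is admissible by the 2026 results recorded in [21, Fact 2.1], on which (2) also rests. Given a failure probability $\beta$, the symbol $O^*$ hides a factor $O(n^\zeta\log^c(2\hat L/\beta))$. Here $\zeta>0$ is arbitrary but fixed, and $c$ is an absolute constant.

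Under (1), we obtain an $\varepsilon$-solution in at most $\sqrt n(19L+26)$ full steps. With probability at least $1-\beta$, the whole computation takes

$$O^*\big((nN^{\omega-1/2}+n^{1/2}m^{1/4}z)\,\hat L\big)$$

operations (Theorem 14). The operation count is the main contribution. For $\omega=9/4$ and $m=n$ it is $n^{11/4}+n^{3/4}z$ per digit, which is below (2) by a power of $n$ for every $z$.

The new tool is a preconditioner for $M(G)$. It is built from the numbers $g_j^TG^TA_iGh_k$, where $g_j,h_k$ are Gaussian vectors and $(j,k)$ lies in the hyperbolic cross $jk<2m$. A single sample of this kind can be a poor spectral approximation of $M(G)$. We prove that a harmonic mean of arithmetic means of such samples is accurate up to logarithmic factors, and that it is cheap to update.

Several ingredients come from earlier work.

- The signed weights in Lemma 5 are those of Smolyak's formula [19], which is also used in multi-index Monte Carlo [5].
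- Sketches with only a lower spectral bound are studied in [1], and inverses of sampled Hessians are averaged in [25].
- Lazy low-rank updates follow [2, 8], with a binary schedule as in [12].
- Hiding the randomness of a preconditioner by accurate solves and added noise follows Lee and Sidford [11].
- Our scaling update is a first-order form of Permenter's geodesic update [17].

Section 2 constructs the preconditioner. Section 3 describes the algorithm and bounds first its iterations and then its operations. Section 4 concludes.

## 2. A New Preconditioner for the NT System

Fix an admissible $\omega$ and put

$$\mathsf W_0=n^{1/2}N^{\omega-1/2},\qquad \mathsf W=\mathsf W_0+m^{1/4}z.$$

The quantity $\mathsf W$ will be the amortized cost of one iteration. From $n\le N\le n^2$ and $\omega\ge9/4$ we get

$$\max\{N^2,\ Nn^{\omega-1},\ N^{5/4}n\}\le\mathsf W_0.\tag{3}$$

### 2.1. Some Basic Results

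**Lemma 1** (matrix Chernoff bound [22]). *Let $Y_1,\dots,Y_q$ be independent random symmetric matrices of order $m$. Suppose that $0\preceq Y_i\preceq I$ and $\mathbb EY_i\succeq aI$, where $a>0$. Then $\frac1q\sum_iY_i\succeq\frac a2I$, except with probability at most $me^{-qa/8}$.*

**Lemma 2.** *Let $a_1\ge a_2\ge a_3$ be polynomially bounded in $n$. A matrix product with these three dimensions, in any order, costs*

$$O^*\big(a_1a_2+a_1a_2^{\omega-3/2}a_3^{1/2}\big).$$

*A nonsingular matrix of order $a_1$ can be inverted at cost $O^*(a_1^\omega)$.*

**Proof.** The exponent of a product with dimensions $k,k,k^\alpha$ does not depend on their order and is convex in $\alpha$ [13]. By admissibility, it is at most $\max\{2,\omega-(1-\alpha)/2\}$ on $[0,1]$. Now split the given product into $\lceil a_1/a_2\rceil$ products with dimensions $a_2,a_2,a_3$. To invert $Y$, apply recursive block elimination to the positive definite matrix $Y^TY$. ∎

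**Lemma 3.** *Let $U\in R^{n\times k}$ and $Z\in R^{n\times l}$, with $k\le l$ and $kl\le2m$. The matrices $A_iU$ and $U^TA_iZ$, $i=1,\dots,m$, can be computed at total cost $O^*(\sqrt k\,\mathsf W)$.*

**Proof.** The products $A_iU$ cost $O(kz+kmn)$. Since $\sqrt k\le(2m)^{1/4}$, this is $O(\sqrt k\,\mathsf W)$ by (3).

Stack their transposes and multiply by $Z$. After padding, this product has dimensions $2Nk$, $n$ and $l'=\lfloor2N/k\rfloor$, of which the first is the largest. If $l'\ge n$, Lemma 2 bounds its cost by

$$O^*\big(N^2+k^{5/2-\omega}\,\mathsf W_0\big).$$

If $l'<n$, the bound is

$$O^*\big(kNn+\sqrt k\,(n/N)^{\omega-2}\,\mathsf W_0\big).$$

By (3), both are $O^*(\sqrt k\,\mathsf W_0)$. ∎

The next lemma is the randomized power method [6]. We include the short proof of the form that we need.

**Lemma 4.** *Let $R\in R^{n\times n}$ with $\|R\|_2\le1$, let $1\le r<n$, and let $\chi,\beta_0\in(0,1)$. With $O(\chi^{-1}\log(2n/\beta_0))$ products and inversions of order at most $n$, one can find $V\in R^{n\times r}$ with the following property. With probability at least $1-\beta_0$, the projector $Q=V(V^TV)^{-1}V^T$ satisfies*

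$$\|R(E-Q)\|_2\le s_{r+1}(R)+\chi.\tag{4}$$

**Proof.** Let $Y=R^TR+\chi^2E/16$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Take $V=Y^a\Omega$, where $\Omega\in R^{n\times r}$ is standard Gaussian and $a$ is a positive integer.

In an eigenbasis of $Y$, split $\Omega$ into its first $r$ rows $\Omega_1$ and its remaining rows $\Omega_2$. The norm of each row of $\Omega_1^{-1}$ is distributed as $1/|g|$, with $g$ standard Gaussian. A union bound and Markov's inequality give

$$\|\Omega_1^{-1}\|_F\|\Omega_2\|_F\le\kappa:=4n^{5/2}/\beta_0^2$$

with probability at least $1-\beta_0$.

Let $x$ be a unit vector with $Qx=0$, and split $Y^ax=(v_1,v_2)$ in the same way. Then $\Omega_1^Tv_1=-\Omega_2^Tv_2$ and $\|v_2\|\le\lambda_{r+1}^a$. Hence

$$(x^TYx)^a\le\|Y^ax\|\le(1+\kappa)\lambda_{r+1}^a.$$

It follows that $\|Rx\|\le(1+\kappa)^{1/(2a)}(s_{r+1}(R)+\chi/4)$. Choosing $a$ so that $(1+\kappa)^{1/(2a)}\le1+\chi/2$ gives (4). ∎

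### 2.2. Properties of the Preconditioner

Let $d=\lceil\log_2m\rceil$ and $\ell=d+1$. For $0\le i\le d$, let $u_i\in R^{2^d}$ have its first $2^i$ entries equal to $2^{-i}$ and the others zero. Define the weight matrix

$$\pi=\sum_{i=0}^du_iu_{d-i}^T.$$

Its support is a union of $\ell$ rectangles, each with $2^d<2m$ cells.

Draw independent standard Gaussian vectors $g_j,h_k\in R^n$ for $1\le j,k\le2^d$. For nonsingular $G$, the *sample* $F(G)$ is the matrix with one row for each $(j,k)$ in the support of $\pi$, and with entries

$$F(G)_{(j,k),i}=\sqrt{\pi_{jk}}\;g_j^TG^TA_iGh_k,\qquad i=1,\dots,m.$$

All rectangles share the same Gaussian vectors. The proof of the next lemma depends on this.

**Lemma 5.** *Let $G$ be a fixed nonsingular matrix, $F=F(G)M(G)^{-1/2}$ and $\Gamma=F^TF$. Then*

$$\mathbb E\,\Gamma=\ell I,\qquad \mathbb E\big[\Gamma(I+\Gamma)^{-1}\big]\succeq\frac1{11\ell^2}I.$$

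**Proof.** The entries of $F$ are $\sqrt{\pi_{jk}}\,g_j^TB_ih_k$ for an orthonormal family $B_1,\dots,B_m\in S^n$. For $B,B'\in S^n$ of unit Frobenius norm, put

$$f(g,h)=(g^TBh)(g^TB'h).$$

Then $\mathbb Ef=B\bullet B'$. The entries of $\pi$ sum to $\ell$, which gives the first claim. Also $\mathbb E(g^TBh)^4=3\,\mathbb E\|Bh\|^4\le9$, so $\mathbb Ef^2\le9$.

Introduce the signed weights

$$c=\pi-\sum_{i=0}^{d-1}u_iu_{d-1-i}^T.$$

Since $u_{d-1-i}\le2u_{d-i}$ entrywise, we have $|c_{jk}|\le\pi_{jk}$. Therefore $\|c\|_F\le\|\pi\|_F\le\ell\,2^{-d/2}$. The row and column sums of $c$ telescope to

$$c\mathbf 1=c^T\mathbf 1=u_d.\tag{5}$$

Decompose $f=\mathbb Ef+f_1(g)+f_2(h)+f_{12}(g,h)$, where $f_1=\mathbb E_hf-\mathbb Ef$ and $f_2=\mathbb E_gf-\mathbb Ef$. The random variables $f_1(g_j)$, $f_2(h_k)$ and $f_{12}(g_j,h_k)$ are centered and pairwise uncorrelated. By (5), the sum $\sum_{j,k}c_{jk}f(g_j,h_k)$ has mean $B\bullet B'$ and variance

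$$2^{-d}(\mathbb Ef_1^2+\mathbb Ef_2^2)+\|c\|_F^2\,\mathbb Ef_{12}^2\le\frac{9\ell^2}m.\tag{6}$$

Fix a unit vector $x\in R^m$. Let $v=\Lambda Fx$, where $\Lambda$ is diagonal with entries $c_{jk}/\pi_{jk}\in[-1,1]$. The $i$th entry of $F^Tv$ is the sum just considered, with $B=B_i$ and $B'=\sum_jx_jB_j$. Using (6), we obtain

$$\mathbb E\,v^TFx=1,\qquad \mathbb E\|F^Tv\|^2\le1+9\ell^2,\qquad \mathbb E\|v\|^2\le\mathbb E\|Fx\|^2=\ell.$$

Now $\Gamma(I+\Gamma)^{-1}=F^T(I+FF^T)^{-1}F$. The Cauchy-Schwarz inequality therefore gives

$$1=(\mathbb E\,v^TFx)^2\le\mathbb E\big[v^T(I+FF^T)v\big]\cdot\mathbb E\big[x^T\Gamma(I+\Gamma)^{-1}x\big].$$

The first factor is at most $\ell+1+9\ell^2\le11\ell^2$. ∎

Take $q^2$ independent samples $F_{ij}(G)$, $1\le i,j\le q$. The preconditioner $\Psi(G)$ is defined by

$$\Gamma_i(G)=\frac1q\sum_{j=1}^qF_{ij}(G)^TF_{ij}(G),\qquad \Psi(G)=\frac1q\sum_{i=1}^q\Gamma_i(G)^{-1}.$$

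The first average removes the eigenvalues that are too small relative to $M(G)$. The second removes those that are too large.

**Lemma 6.** *Let $G$ be a fixed nonsingular matrix. Except with probability at most $(q+1)m\,e^{-q/(352\ell^3)}$, all $\Gamma_i(G)$ are positive definite and*

$$\frac1{4\ell}M(G)^{-1}\preceq\Psi(G)\preceq22\ell^2M(G)^{-1}.\tag{7}$$

**Proof.** Put $\rho=1/(22\ell^2)$ and $\bar\Gamma_i=M(G)^{-1/2}\Gamma_i(G)M(G)^{-1/2}$. Each $\bar\Gamma_i$ is an average of $q$ independent copies of the matrix $\Gamma$ of Lemma 5.

Apply Lemma 1 to the corresponding copies of $\Gamma(I+\Gamma)^{-1}$, and note that $\Gamma\succeq\Gamma(I+\Gamma)^{-1}$. This shows that $\bar\Gamma_i\succeq\rho I$ for all $i$, except with probability at most $qme^{-q/(88\ell^2)}$. The upper bound in (7) follows.

The matrices $Y_i=\rho(\bar\Gamma_i+\rho I)^{-1}$ are independent and lie between $0$ and $I$. By operator convexity of the inverse,

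$$\mathbb EY_i\succeq\frac{\rho}{\ell+\rho}I\succeq\frac\rho{2\ell}I.$$

Lemma 1 gives $\frac1q\sum_iY_i\succeq\frac\rho{4\ell}I$, except with probability at most $me^{-q/(352\ell^3)}$. Since $\bar\Gamma_i^{-1}\succeq Y_i/\rho$, the lower bound follows. ∎

We store the samples, the inverses $\Gamma_i^{-1}$ and $\Psi$. The Gaussian vectors stay fixed when $G$ changes.

**Lemma 7.** *Let $G^+=G+UV^T$, with $U,V\in R^{n\times r}$ given and $1\le r\le n$. Suppose that all $\Gamma_i(G)$ and $\Gamma_i(G^+)$ are nonsingular. The stored data for $G$ can be built at cost $O^*(q^2\sqrt n\,\mathsf W)$. They can be updated to the data for $G^+$ at cost $O^*(q^2\sqrt r\,\mathsf W)$.*

**Proof.** By (3), multiplying all Gaussian vectors of one sample by $G$, $G^+$ or $V^T$ costs $O^*(Nn^{\omega-1})=O^*(\mathsf W)$.

*The samples.* Apart from the weights, one rectangle of one sample consists of the matrices $Z_1^TG^TA_iGZ_2$, $i=1,\dots,m$. Here $Z_1$ and $Z_2$ have $k$ and $l$ Gaussian columns, and $kl=2^d$. By transposition we may assume $k\le l$.

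By Lemma 3, computing the rectangle from scratch costs $O^*(\sqrt k\,\mathsf W)$. Since $k\le2n$, this is within the bound for the initial construction. It is also within the bound for an update with $r\ge k$.

If $r<k$, we use the identity

$$(G^+)^TA_iG^+-G^TA_iG=VU^TA_iG^++G^TA_iUV^T.\tag{8}$$

The change of the rectangle is thus

$$(Z_1^TV)(U^TA_iG^+Z_2)+(U^TA_iGZ_1)^T(V^TZ_2).$$

The factors containing $A_i$ cost $O^*(\sqrt r\,\mathsf W)$ in total, by Lemma 3. There remain $2m$ products with dimensions $k,r,l$. Split into blocks of order $r$, they cost $O^*(mkl\,r^{\omega-2})=O^*(m^2\sqrt r)$, which is within the bound by (3).

*The inverses.* Write $\Gamma_i=F^TF$, where $F$ stacks $q$ samples divided by $\sqrt q$. It has at most $2q\ell m$ rows. Forming and inverting $\Gamma_i$ costs $O^*(qm^\omega)$. If $nr\ge m$, then

$$m^\omega\le m^{\omega-1/2}(nr)^{1/2}\le\sqrt r\,\mathsf W_0.$$

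So in this case we recompute the inverse. Taking $r=n$ also covers the initial construction.

Suppose now that $nr<m$, so that $r<\sqrt m$. By (8), $F^+=F+\Phi_1\Phi_2$, with the following factors. The matrix $\Phi_2\in R^{nr\times m}$ has columns $\mathrm{vec}(A_1U),\dots,\mathrm{vec}(A_mU)$. The row of $\Phi_1$ belonging to $(g_j,h_k)$ is

$$\sqrt{\pi_{jk}/q}\;\mathrm{vec}\big(G^+h_kg_j^TV+Gg_jh_k^TV\big)^T.$$

Both factors can be formed at cost $O^*(q\sqrt r\,\mathsf W)$. Moreover,

$$(F^+)^TF^+-F^TF=\Phi_2^T(\Phi_1^TF^+)+(F^T\Phi_1)\Phi_2$$

is a factorization with inner dimension $2nr$. By Lemma 2, computing its factors and applying the Woodbury formula costs

$$O^*\big(q(m^2+m^{\omega-1/2}(nr)^{1/2})\big)=O^*(q\sqrt r\,\mathsf W).$$

Summing over the $q^2\ell$ rectangles and the $q$ inverses proves the lemma. ∎

## 3. A Full-Step IIPM

### 3.1. The Perturbed Problems

We use the perturbed problems of [10, 14, 18], with $\nu=t^2$ and $\mu=t^2\xi^2$ for $0<t\le1$. Their equality constraints are

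$$\mathcal AX=b-t^2r_p^0,\qquad \mathcal A^*y+S=C-t^2r_d^0.\tag{9}$$

For nonsingular $G$, the pair $(G,t)$ scales $X$ and $S$ to

$$\bar X=\frac{G^{-1}XG^{-T}}{t\xi},\qquad \bar S=\frac{G^TSG}{t\xi}.$$

Write $\bar X=E+Y_++Y_-$ and $\bar S=E+Y_+-Y_-$. The proximity measure $\sigma\ge0$ is defined by

$$\sigma^2=\tfrac12\big(\|\bar X-E\|_F^2+\|\bar S-E\|_F^2\big)=\|Y_+\|_F^2+\|Y_-\|_F^2.$$

The *full step* for $(G,t)$ leads to the triple $\mathcal Z(G,t)$ that satisfies (9) and $\bar X+\bar S=2E$. We denote its scaled matrices by $E+D(G,t)$ and $E-D(G,t)$.

If $GG^T$ is the exact NT scaling matrix of a pair $(X,S)$, then $\bar X=\bar S=V$ for that pair. In this case $\sigma$ is the measure $\|E-V\|_F$ of [10]. The scaled displacements to $\mathcal Z(G,t)$ satisfy $D_X+D_S=2(E-V)$. This is the NT direction of Darvay's type [3, 24], whose right-hand side is twice that in [10]. Our algorithm keeps $GG^T$ only close to the NT scaling matrix.

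For a given $(G,t)$, let $\mathcal BY=\mathcal A(GYG^T)$, so that $M=M(G)=\mathcal B\mathcal B^*$. Let $\Pi=I-\mathcal B^*M^{-1}\mathcal B$ be the orthogonal projector onto $\ker\mathcal B$. Define

$$H=\frac{\mathcal B^*M^{-1}b-\Pi(G^TCG)}{t\xi},\qquad H'=\frac t\xi\big(\mathcal B^*M^{-1}r_p^0-\Pi(G^Tr_d^0G)\big),\qquad J=(2\Pi-I)E.\tag{10}$$

The map $2\Pi-I$ is an isometry, so $\|J\|_F=\sqrt n$.

**Lemma 8.** *The triple $\mathcal Z(G,t)$ exists and is unique. Put $D_0=D(G,t)$. For $\gamma=1-\theta\in(0,1]$,*

$$D(G,\gamma t)=\gamma^{-1}H-\gamma H'+J=\gamma D_0+\theta(2H+J)+\frac{\theta^2}\gamma H.\tag{11}$$

*For any solution of (9), we have $\|D_0-Y_-\|_F\le\sigma$ and $\|D_0\|_F\le\sqrt2\,\sigma$.*

**Proof.** The first equation of (9) prescribes $(I-\Pi)\bar X$. The second prescribes $\Pi\bar S$ and then determines $y$. Together they are equivalent to

$$(I-\Pi)\bar X-\Pi\bar S=H-H'.\tag{12}$$

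For $\bar X=E+D$ and $\bar S=E-D$, the left-hand side is $D-J$. This proves existence, uniqueness and $D_0=H-H'+J$. Replacing $t$ by $\gamma t$ gives the first equality in (11). The second follows by eliminating $H'$.

For a general solution of (9), equation (12) reads $D_0=Y_--(2\Pi-I)Y_+$. This gives both inequalities. ∎

### 3.2. Description of the Full-Step IIPM

Each iteration takes one full step, with an update $\theta$ computed from the current data. The algorithm tolerates errors of size $\eta=10^{-3}$ in the two quantities that it uses.

**Algorithm 1: A Full-Step IIPM with Adaptive Update.**

**Input:** the problem data, $\xi$ and $\varepsilon$.

1. Set $G:=E$, $t:=1$ and $(X,y,S):=(\xi E,0,\xi E)$.
2. While $t^2\Theta>\varepsilon/2$, do the following.
   - *Update.* Choose $\hat w$ within $\eta$ of $w=\|2H+J\|_F$. Set $\theta:=1/\max\{20\sqrt n,\frac{11}2\hat w\}$ and $t:=(1-\theta)t$.
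   - *Full step.* Set $(X,y,S):=\mathcal Z(G,t)$.
   - *Rescaling.* Choose $\hat D\in S^n$ with $\|\hat D-D(G,t)\|_F\le\eta$. Set $G:=G(E+\frac12\hat D)$.
3. *Centering step.* Return $\mathcal Z(G,t)$.

The iterates $(X,y,S)$ inside the loop serve only the analysis, since the next iteration depends on $(G,t)$ alone.

We call an iteration *regular* if $\theta=1/(20\sqrt n)$, and *short* otherwise. When analyzing an iteration, unmarked quantities refer to its start. We write $\gamma=1-\theta$ and $D=D(G,\gamma t)$.

### 3.3. Analysis of the Full Step

**Lemma 9.** *Every iteration has $\|\hat D\|_F\le1/4$. It ends with a nonsingular $G$ and a strictly feasible iterate for the new perturbed problems, with $\sigma\le1/25$.*

**Proof.** Initially $\sigma=0$. Assume that $\sigma\le1/25$ at the start of an iteration. We have $\theta\sqrt n\le0.05$ and $\theta w\le2/11+\eta/20\le0.182$. Since $\|H\|_F\le(w+\sqrt n)/2$ and $\theta/\gamma\le1/19$,

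$$\frac{\theta^2}\gamma\|H\|_F\le\frac{0.182+0.05}{38}\le0.0062.\tag{13}$$

Lemma 8 now gives $\|D\|_F\le0.0566+0.182+0.0062<0.245$. Hence $E\pm D\succ0$ and $\|\hat D\|_F\le1/4$.

The eigenvalues of $T=E+\frac12\hat D$ lie in $[7/8,9/8]$. In the scaling $(GT,\gamma t)$, the new iterate satisfies

$$\bar X^+-E=T^{-1}\big(D-\hat D-\tfrac14\hat D^2\big)T^{-1},$$

$$\bar S^+-E=T(\hat D-D)T-\tfrac34\hat D^2-\tfrac14\hat D^3.$$

The Frobenius norms of these matrices are at most

$$\tfrac{64}{49}\big(\eta+\tfrac1{64}\big)\le0.0218\qquad\text{and}\qquad\tfrac{81}{64}\eta+\tfrac3{64}+\tfrac1{256}\le0.0521.$$

Finally, $\frac12(0.0218^2+0.0521^2)<1/625$. ∎

### 3.4. Upper Bound for the Number of Iterations

We count the short iterations with the potential

$$\phi=\frac{X\bullet S^*+X^*\bullet S}{\mu}\ \ge0.$$

By (1), its initial value is at most $n$. The next proof applies the usual orthogonality argument for IIPMs [14, 18] to two consecutive iterates.

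**Lemma 10.** *The quantity $(1-\gamma^2)(\phi^+-\phi)$ is at most $0.0081$ in a regular iteration and at most $-0.01$ in a short one.*

**Proof.** By (9),

$$X^+-\gamma^2X-(1-\gamma^2)X^*\in\ker\mathcal A,\qquad S^+-\gamma^2S-(1-\gamma^2)S^*\in\operatorname{range}\mathcal A^*.$$

These two matrices are orthogonal. Using $X^*\bullet S^*=0$ and $\mu^+=\gamma^2\mu$, we obtain

$$(X^+-\gamma^2X)\bullet(S^+-\gamma^2S)=(1-\gamma^2)\,\mu^+(\phi^+-\phi).$$

Dividing by $\mu^+$ and passing to scaled matrices gives

$$(1-\gamma^2)(\phi^+-\phi)=(E+D-\gamma\bar X)\bullet(E-D-\gamma\bar S)=\|\theta E-\gamma Y_+\|_F^2-\|D-\gamma Y_-\|_F^2.$$

The first square is at most $(0.05+0.04)^2=0.0081$.

In a short iteration, $\theta w\ge2/11-\eta/20\ge0.1817$. Lemma 8 and (13) then give

$$\|D-\gamma Y_-\|_F\ge0.1817-0.04-0.0062=0.1355.$$

Since $0.0081-0.1355^2<-0.01$, the lemma follows. ∎

**Lemma 11.** *The number $K$ of iterations satisfies $K+1\le\bar K:=\sqrt n(19L+26)$. At the start of every iteration, $\|H\|_F$ and $\|H'\|_F$ are $O(n\hat L)$.*

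**Proof.** Consider any initial part of the run, with $K_0$ regular and $K_1$ short iterations. A regular iteration multiplies $t^2$ by at most $e^{-1/(10\sqrt n)}$. The stopping rule therefore gives

$$K_0\le1+10\sqrt n(L+\log2).$$

Let $\varrho$ be the value of $1-\gamma^2$ in a regular iteration, so that $1/(20\sqrt n)\le\varrho\le1/(10\sqrt n)$. In a short iteration $1-\gamma^2<\varrho$. Summing Lemma 10, we get

$$0\le\varrho\phi\le\varrho n+0.0081K_0-0.01K_1.\tag{14}$$

Hence $K_1\le0.81K_0+10\sqrt n$, and

$$K_0+K_1+1\le18.1\sqrt nL+22.6\sqrt n+2.81\le\bar K.$$

Inequality (14) also gives $\phi=O(n\hat L)$. Scale $X^*$ and $S^*$ by $(G,t)$. Then (10) shows that $H=(I-\Pi)\bar X^*-\Pi\bar S^*$. Since $\bar X,\bar S\succeq0.9E$,

$$\phi=\bar X\bullet\bar S^*+\bar X^*\bullet\bar S\ge0.9\,\mathrm{Tr}(\bar X^*+\bar S^*)\ge0.9\|H\|_F.$$

The bound for $H'=H+J-D_0$ follows. ∎

### 3.5. Low-Rank Updates of the Scaling

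The rescaling may change $G$ by a matrix of full rank, which is too expensive for Lemma 7. We therefore keep the preconditioner at a nearby matrix $\tilde G$, which initially equals $E$. Put

$$R=G^{-1}\tilde G-E,\qquad p=\lceil\tfrac12\log_2n\rceil,\qquad \chi=\frac1{4(p+1)},\qquad r_j=\min\{n,4^j\chi^{-2}\}.$$

The *level* of an integer $k\ge0$ is the largest $j\le p$ such that $2^j$ divides $k$.

After iteration $k$, of level $j$, we choose an orthogonal projector $Q$ of rank $r_j$. If $r_j=n$, we take $Q=E$. Otherwise we apply Lemma 4 to $R$. We then make the correction

$$\tilde G:=\tilde G+(G-\tilde G)Q.\tag{15}$$

This change is available in the form $UV^T$ with $r_j$ columns. It replaces $R$ by $R(E-Q)$.

**Lemma 12.** *As long as all calls of Lemma 4 satisfy (4), we have $\|R\|_2\le1$ before every correction and $\|R\|_2\le1/2$ after it. The sum of $\sqrt{r_j}$ over the first $K$ corrections is at most $4(p+1)^2K$.*

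**Proof.** The rescaling $G:=GT$ adds $(T^{-1}-E)(E+R)$ to $R$. If $\|R\|_2\le1/2$, this increment has Frobenius norm at most $\frac17\cdot\frac32<\frac14$.

We show by induction on $k$ that after a correction of level $j$,

$$\|R\|_2\le2\chi(p-j)<\tfrac12.$$

If $k=0$ or $r_j=n$, then $R=0$. This includes the case $j=p$.

Otherwise $k-2^j$ has level at least $j+1$. Since that time, $R$ has received $2^j$ increments and has been multiplied on the right by orthogonal projectors. These multiplications increase neither the spectral nor the Frobenius norm. So just before the correction, $R=R'+R''$ with

$$\|R'\|_2\le2\chi(p-j-1),\qquad \|R''\|_F\le2^j/4.$$

It follows that

$$s_{r_j+1}(R)\le\|R'\|_2+\frac{\|R''\|_F}{\sqrt{r_j}}\le2\chi(p-j-1)+\frac\chi4.$$

Now (4) completes the induction.

For the last claim, each of the $p+1$ levels $j$ occurs at most $K/2^j$ times, and $\sqrt{r_j}\le4(p+1)2^j$. ∎

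### 3.6. Complexity Analysis

The matrices $H$, $H'$ and $J+E$ all have the form

$$\Xi=\mathcal B^*M^{-1}f-\Pi Y,\qquad f\in R^m,\ Y\in S^n.\tag{16}$$

The next lemma computes such matrices without forming $M$.

**Lemma 13.** *Suppose that $\|R\|_2\le1/2$, and that $\Psi=\Psi(\tilde G)$ is available and satisfies (7) at $\tilde G$. Given $f$, $Y$ and $k\ge1$, one can compute at cost $O^*(k\mathsf W)$ a vector $u$ with*

$$\|\mathcal B^*u-Y-\Xi\|_F\le e^{-k/(7128\ell^3)}\big(\|\Xi\|_F+\|Y\|_F\big).$$

**Proof.** We have $\tilde G=G(E+R)$, and the singular values of $E+R$ lie in $[1/2,3/2]$. Hence $\frac1{16}M\preceq M(\tilde G)\preceq\frac{81}{16}M$. Together with (7), this gives

$$\frac4{81\ell}M^{-1}\preceq\Psi\preceq352\ell^2M^{-1}.$$

Let $u^*$ solve $Mu^*=f+\mathcal BY$, so that $\mathcal B^*u^*=\Xi+Y$. Starting from $u=0$, perform $k$ steps of

$$u:=u+\frac{1}{352\ell^2}\Psi\,(f+\mathcal BY-Mu).$$

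The quantity $\|\mathcal B^*(u-u^*)\|_F$ is the error in the norm defined by $M$. Each step multiplies it by at most $1-1/(7128\ell^3)$.

A step applies $\Psi$ and evaluates $Mu=\mathcal A\big(GG^T(\mathcal A^*u)GG^T\big)$. This costs $O^*(m^2+n^\omega+z)=O^*(\mathsf W)$. ∎

We can now prove the main result.

**Theorem 14.** *Let $A_1,\dots,A_m$ be linearly independent, let (1) hold, and let $0<\varepsilon\le\Theta$.*

*(a) Algorithm 1 returns an $\varepsilon$-solution of (P) and (D) after at most*

$$\sqrt n\left(19\log\frac{\max\{n\xi^2,\|r_p^0\|,\|r_d^0\|_F\}}\varepsilon+26\right)$$

*full steps.*

*(b) Let $\omega$ be admissible and $0<\beta<1$. Algorithm 1 has a randomized implementation in exact real arithmetic that, with probability at least $1-\beta$, returns an $\varepsilon$-solution after*

$$O^*\Big(\big(n\max\{m,n\}^{\omega-1/2}+n^{1/2}m^{1/4}z\big)\,\hat L\Big)$$

*operations.*

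**Proof.** (a) Lemma 11 bounds the number of steps. At termination, Lemmas 8 and 9 give $\|D_0\|_F<0.06$, so the returned matrices are positive definite. Their gap is $t^2\xi^2(n-\|D_0\|_F^2)$, and their residuals are $t^2r_p^0$ and $t^2r_d^0$. The gap and both residual norms are at most $t^2\Theta\le\varepsilon/2$.

(b) Lemma 6 requires $\tilde G$ to be independent of the samples. We arrange this by coupling the computation with a run that does not use them.

*The reference run.* Let $\tau=\eta/n$. Round a number $x$ to $\tau\lfloor x/\tau+\upsilon\rfloor$, where the offset $\upsilon$ is uniform on $[0,1]$ and is drawn afresh for each number.

The reference run is Algorithm 1 together with the corrections (15), with the following choices. The number $\hat w$ is the rounded exact value of $w$. The matrix $\hat D$ is obtained by rounding the upper triangle of the exact $D$ and extending it symmetrically. These choices meet the tolerance $\eta$. The run is independent of the Gaussian vectors of the samples.

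Put $\delta=\beta\eta/(12\bar Kn^3)$, and use $\beta_0=\beta/(3\bar K)$ in Lemma 4. Choose $q=O(\ell^3\log(2n\hat L/\beta))$ so that the failure probability in Lemma 6 is at most $\beta_0$. Each of the following events has probability at most $\beta/3$.

1. Some call of Lemma 4 violates (4). We end the reference run at the first such call.
2. Some number to be rounded lies within $\delta$ of a jump of its rounding function. There are at most $2\bar Kn^2$ such numbers, and for each the probability is at most $2\delta/\tau$.
3. The conclusion of Lemma 6 fails at one of the at most $\bar K$ matrices $\tilde G$ produced before event 1 occurs. Here we condition on the reference run and use independence.

Assume from now on that none of these events occurs.

*The computed run.* The implementation uses the same offsets and the same Gaussian matrices in Lemma 4. It maintains $\Psi(\tilde G)$ by Lemma 7. In each iteration it computes $H$, $H'$ and $J$ to Frobenius accuracy $\delta/4$ by Lemma 13.

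Suppose that both runs agree at the start of an iteration. The computed value of $w$ has error less than $\delta$, so both runs obtain the same $\hat w$ and $\theta$. The first formula in (11) then gives $D$ with error less than $\delta$, so both runs obtain the same $\hat D$. By induction, they have the same $G$, $t$ and $\tilde G$ throughout. In particular, the hypotheses of Lemmas 7 and 13 hold whenever these lemmas are used.

*Cost of the preconditioner.* By Lemmas 7 and 12, its construction and all its updates cost $O^*((\sqrt n+K)\mathsf W)$. The rounding (done by bisection), the rescaling and the computation of $R$ and $Q$ cost $O^*(n^\omega)$ per iteration.

*Cost of the solves.* For $H$, the matrix $Y$ in (16) is $G^TCG/(t\xi)$. Subtracting an element of the range of $\mathcal B^*$ from $Y$ does not change $H$. We use this freedom to keep $Y$ small.

In each iteration, a further call of Lemma 13 with $f=0$ gives $u$ such that

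$$\|Y-\mathcal B^*u\|_F\le\|\Pi Y\|_F+1\le\|H\|_F+1.$$

In the next iteration we use $\gamma^{-1}T(Y-\mathcal B^*u)T$ as $Y$. It differs from the new value of $G^TCG/(t\xi)$ by an element of the range of the new $\mathcal B^*$. By Lemma 11, its norm is at most $2(\|H\|_F+1)=O(n\hat L)$.

We treat $H'$ in the same way, with $\gamma$ in place of $\gamma^{-1}$. For $J+E$ we have $f=0$ and $Y=-2E$.

After the first iteration, every call of Lemma 13 therefore needs only $k=O^*(1)$. In the first iteration, $\|Y\|_F\le\|C\|_F/\xi+2\sqrt n$, and $k=O^*(\hat L)$ suffices.

*The output.* For the final $(G,t)$, apply Lemma 13 with

$$f=\frac{b-t^2r_p^0}{t\xi},\qquad Y=\frac{G^T(C-t^2r_d^0)G}{t\xi}-2E.$$

Here $\Xi=E+D_0$. Compute $u$ so that $\tilde D=\mathcal B^*u-Y-E$ satisfies

$$\|\tilde D-D_0\|_F\le\delta':=\min\Big\{\frac12,\ \frac{\varepsilon}{2\xi\|\mathcal A\|_F(9/8)^{2K}}\Big\}.$$

Since $\|G\|_2\le(9/8)^K$ and $t\ge0.95^K$, this needs $k=O^*(K+\hat L)$. Return

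$$X=t\xi\,G(E+\tilde D)G^T,\qquad y=t\xi u,\qquad S=C-t^2r_d^0-\mathcal A^*y.$$

The scaled matrices of this triple are $E\pm\tilde D\succ0$, so $X\bullet S\le nt^2\xi^2\le\varepsilon/2$. The dual residual is $t^2r_d^0$. The primal residual has norm at most

$$t^2\|r_p^0\|+\xi\|\mathcal A\|_F\|G\|_2^2\,\delta'\le\varepsilon.$$

Thus the output is an $\varepsilon$-solution. The total cost is $O^*((\sqrt n+K+\hat L)\mathsf W)=O^*(\sqrt n\,\hat L\,\mathsf W)$, which is the stated bound. ∎

For $L\ge1$, the bound in (a) is at most $45\sqrt nL$. It is therefore smaller than the bound $\frac{160}3nL$ of [10] for every $n$.

**Example 1.** Take $\omega=9/4$. Let $m=n^a$ with $1\le a<2$, and suppose that the constraint matrices have $O(n)$ nonzero entries on average. Theorem 14 then gives the exponent $1+7a/4$. This is below each of the exponents $2+5a/4$ and $5/2+a$ that limit the dense bounds of [21] in this range. Table 1 lists some values.

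**Table 1.** Exponents of $n$ in the operation count, for $\omega=9/4$

| $m$ | $z$ | Best of Theorems 1.2–1.4 in [21] | Theorem 14 |
|---|---|---|---|
| $n$ | $n^2$ | $313/108\approx2.898$ | $2.75$ |
| $n$ | $n^{9/4}$ | $159/52\approx3.058$ | $3$ |
| $n^{5/4}$ | $mn$ | $3.5625$ | $3.1875$ |
| $n^{3/2}$ | $mn$ | $3.875$ | $3.625$ |
| $n^{7/4}$ | $mn$ | $4.25$ | $4.0625$ |

## 4. Conclusion

With the starting point and the perturbed problems of [10], and under assumption (1), an adaptive update reduces the number of full steps from $O(nL)$ to $O(\sqrt n(L+1))$. The preconditioner of Section 2 makes these steps cheap for sparse data. For $m\le n$ and $z\le n^2$, the amortized cost of an iteration is $O^*(n^\omega)$, which is the bound for a single product of two matrices of order $n$.

We claim no improvement in the operation count for dense data or for $m\le\sqrt n$. Nor do we claim one for problems such as the max-cut relaxation, where $M(G)$ can already be formed and inverted at the cost of a few such products. The analysis assumes exact arithmetic and does not address numerical stability. It remains open whether the factor $m^{1/4}$ in front of $z$ can be removed.
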